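\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\br}{\mathbf r}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\be}{\mathbf e}
\newcommand{\bq}{\mathbf q}
\newcommand{\hq}{\hat{\mathbf q}}
\newcommand{\bP}{\mathbf P}
\newcommand{\bI}{\mathbf I}
\newcommand{\bA}{\mathbf A}
\newcommand{\bW}{\mathbf W}
\newcommand{\E}{\mathrm E}
\newcommand{\T}{\mathrm T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\rhom}{\rho_{\max}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newproof{example}{Example}

\begin{document}
\begin{frontmatter}
\title{The Gershgorin Bound on Uncertainty in Prevalence:\\
A Short Proof with the Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Patrone and Kearsley showed that a single number extracted from a confusion
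matrix $\bP$, the largest Gershgorin radius $\rhom$, controls both the error of
a classifier and the variance of the associated prevalence estimate. We prove
their variance bound in a few lines by viewing the estimate as an average of
random columns of $\bP^{-1}$ and bounding the length of one column. The argument
uses no conditioning and no spectral theory. It also gives more: for $s$
samples, the variance in excess of that of a perfect test is at most
$2\rhom(1-\rhom)/[s(1-2\rhom)^2]$. This constant is sharp for every number of
classes $c$ and improves the original one by a factor of at least $c$. For
completeness, we recover the two-class ``water-leveling'' minimizer of $\rhom$
by a classical minimax argument.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An imperfect diagnostic test distorts the apparent composition of a population.
When its error rates are known, the distortion can be undone on average by
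applying the inverse of the confusion matrix $\bP$ to the observed class
frequencies; see Ref.~\cite{RG} for two classes and Ref.~\cite{Luke} for
several. This correction amplifies sampling noise, which raises a practical
question: how much precision can be lost if no class is misidentified with
probability greater than $\rhom$?

Patrone and Kearsley \cite{PK} answered this question with a bound on the excess
variance that holds uniformly in the prevalence. This result, Lemma~1 of
Ref.~\cite{PK}, is the basis for their use of $\rhom$ as an objective function
in assay design. Their proof, the only one known to us, (i) conditions on the
unobserved class counts and applies the law of total variance; (ii) factors out
the spectral norm of $\bP^{-1}$; (iii) estimates the conditional multinomial
variances by Cauchy--Schwarz and a monotonicity argument; and (iv) compares the
spectral norm with the 1-norm, at the cost of a factor equal to the number of
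classes. An additional eigenvalue argument removes this factor when $\bP$ is
symmetric.

The purpose of this manuscript is to show that all four steps can be dropped.
Each sample contributes one column of $\bP^{-1}$ to the estimate. The entries of
such a column sum to $1$, and their absolute values sum to at most
$1/(1-2\rhom)$. These two facts bound its Euclidean length, and hence the
variance. The resulting inequality is sharp and implies both the general and the
symmetric bounds of Ref.~\cite{PK}.

The ingredients have precedents. The exact covariance of the estimator is
standard in the theory of randomized response, which began with Warner
\cite{Warner}. In particular, Vinterbo \cite[Sec.~3.2 and Lemma~4.5]{Vinterbo}
records it and evaluates its trace for Kronecker powers of a symmetric
$2\times2$ matrix. In work on quantum readout errors, Bravyi et al.\
\cite[Lemma~1]{Bravyi} bound the standard deviation of a corrected scalar
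average by the largest 1-norm of a column of the inverse noise matrix; this is
the closest idea to the one used here. See also Ref.~\cite{Koh} for related
bounds in terms of the total error probability. The 1-norm estimate itself is a
case of Varah's bound for diagonally dominant matrices \cite{Varah}, and it also
enters step (iv) above. Our contribution is to combine that estimate with the
unit sum of each column, which produces both the sampling term and the optimal
constant. We prove everything that we use. As in Ref.~\cite{PK}, the matrix
$\bP$ is taken to be known exactly.

Section~\ref{sec:background} fixes notation and states the result of
Ref.~\cite{PK}. Section~\ref{sec:bounds} contains the entire proof.
Section~\ref{sec:minrho}, which is independent of it, treats the minimization of
$\rhom$ for two classes. Section~\ref{sec:discussion} addresses sharpness and
limitations.

\section{Background, Definitions, and Assumptions}
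\label{sec:background}

\subsection{Mathematical Context}

A population consists of $c\ge2$ classes. Their proportions form a probability
vector $\bq=(q_1,\dots,q_c)^\T$, called the {\bf prevalence}. A member of class
$k$ produces a measurement $\br\in\Gamma\subset\mathbb R^n$ with probability
density $p_k(\br)$. We observe $s$ independent measurements $\br_1,\dots,\br_s$
from the mixture $\sum_k q_kp_k$.

\begin{definition}
A measurable partition $U=\{D_1,\dots,D_c\}$ of $\Gamma$ has {\bf confusion
matrix} $\bP$ and {\bf largest Gershgorin radius} $\rhom=\rhom(U)$ given by
\begin{align}
P_{j,k}=\int_{D_j}p_k(\br)\dd\br, \qquad \rhom=\max_k\,(1-P_{k,k}).
\end{align}
\end{definition}

Let $J_i$ be the index of the domain containing $\br_i$, so that $J_i=j$ with
probability $(\bP\bq)_j$. Writing $\be_j$ for the $j$th standard basis vector,
the prevalence estimate and its mean-squared error are
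\begin{align}
\hq=\bP^{-1}\Big(\frac1s\sum_{i=1}^s\be_{J_i}\Big), \qquad
\sigma^2=\E\,\|\hq-\bq\|_2^2. \label{eq:estimator}
\end{align}
The vector in parentheses lists the fraction of samples in each domain.

\subsection{Properties of $\bP$ and the Bound to be Proved}

We rely on one fact and one assumption.
\begin{itemize}
\item[(A1)] By construction, each column of $\bP$ is non-negative and sums to
one.
\item[(A2)] We assume $\rhom<1/2$. This is the diagonal dominance hypothesis
(P3) of Ref.~\cite{PK}.
\end{itemize}
Under these conditions, Lemma~1 of Ref.~\cite{PK} asserts that
\begin{align}
\sigma^2\le\frac{2c\rhom-\frac{c^2}{c-1}\rhom^2}{s(1-2\rhom)^2}
+\sum_{j=1}^c\frac{q_j(1-q_j)}{s}. \label{eq:PK}
\end{align}
Corollary~2 of that work divides the first term by $c$ when $\bP$ is symmetric.
The second term is the variance for a perfect test, $\bP=\bI$.

\section{Bounds on Classification Error and Prevalence Uncertainty}
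\label{sec:bounds}

If points of $D_j$ are assigned to class $j$, the probability of an incorrect
assignment is $\sum_kq_k(1-P_{k,k})\le\rhom$, with equality when $\bq$ is
concentrated on a worst class. This is the classification bound of
Ref.~\cite{PK}. We turn to the variance.

\begin{lemma}[Sharp Variance Bound]\label{lem:var}
Assume (A1) and (A2). Then $\bP$ is invertible, $\E[\hq]=\bq$, and
\begin{align}
\sigma^2\le\frac{2\rhom(1-\rhom)}{s(1-2\rhom)^2}
+\sum_{j=1}^c\frac{q_j(1-q_j)}{s}. \label{eq:sharp}
\end{align}
\end{lemma}

\begin{proof}
The $k$th column of $\bI-\bP$ has 1-norm $2(1-P_{k,k})\le2\rhom$. By the
triangle inequality, every $\bx\in\mathbb R^c$ therefore satisfies
\begin{align}
\|\bP\bx\|_1\ge\|\bx\|_1-\|(\bI-\bP)\bx\|_1\ge(1-2\rhom)\|\bx\|_1,
\label{eq:l1}
\end{align}
so $\bP$ is invertible. Let $\bx$ be a column of $\bP^{-1}$, say $\bP\bx=\be_j$.
Then $\|\bx\|_1\le1/(1-2\rhom)$ by \eqref{eq:l1}, and summing the entries of
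$\bP\bx=\be_j$ gives $\sum_kx_k=1$. Hence
\begin{align}
2\|\bx\|_2^2\le\sum_{k,l}\big(x_kx_l+|x_kx_l|\big)=1+\|\bx\|_1^2
\le1+\frac1{(1-2\rhom)^2}, \label{eq:column}
\end{align}
where the first inequality holds because all summands are non-negative and those
with $k=l$ add up to $2\|\bx\|_2^2$.

By Eq.~\eqref{eq:estimator}, $\hq$ is the average of the $s$ independent,
identically distributed columns $\by_i=\bP^{-1}\be_{J_i}$, whose mean is
$\bP^{-1}\bP\bq=\bq$. Thus
\begin{align}
s\sigma^2=\E\,\|\by_1\|_2^2-\|\bq\|_2^2
\le\frac12\left[\frac1{(1-2\rhom)^2}-1\right]+\big(1-\|\bq\|_2^2\big).
\label{eq:variance}
\end{align}
This is \eqref{eq:sharp}, since $1-(1-2\rhom)^2=4\rhom(1-\rhom)$ and
$\sum_jq_j=1$. \qed
\end{proof}

\begin{corollary}[Patrone--Kearsley Bounds]
Inequality \eqref{eq:PK} holds. It remains true when its first term is divided
by $c$, whether or not $\bP$ is symmetric.
\end{corollary}

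\begin{proof}
Because $c/(c-1)\le2$, the numerators satisfy
\[
0\le2\rhom(1-\rhom)\le2\rhom-\tfrac{c}{c-1}\rhom^2
\le c\left(2\rhom-\tfrac{c}{c-1}\rhom^2\right).
\]
Both claims now follow from \eqref{eq:sharp}. \qed
\end{proof}

\begin{remark}
For a positive semi-definite weight $\bA$, the inequality
$\bx^\T\bA\bx\le\|\bA\|_2\|\bx\|_2^2$ gives
$\E[(\hq-\bq)^\T\bA(\hq-\bq)]\le\|\bA\|_2\,\sigma^2$. Corollary~1 of
Ref.~\cite{PK} is printed with the factor $\|\bA\|_2^2$. That version follows
when $\|\bA\|_2\ge1$, but the case $\bA=\bI/2$ shows that the exponent should in
general be one.
\end{remark}

\section{Minimizing $\rhom$}
\label{sec:minrho}

The bounds above increase with $\rhom$, so one seeks the partition for which
this radius is smallest. For $c=2$, Lemma~2 of Ref.~\cite{PK} identifies it by
exchanging subsets between the domains, with separate cases for boundary sets of
positive measure. All cases can be treated together by the classical argument
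that a Bayes rule with equal risks is minimax \cite{NP,Wald}. We claim no
novelty for that argument, which also underlies Lemma~4 of Ref.~\cite{PK}.
Assumption (A2) is not needed in this section.

\begin{definition}
Let $0<t<\infty$. A partition $\{D_1,D_2\}$ has {\bf level} $t$ if $p_1\ge tp_2$
on $D_1$ and $p_1\le tp_2$ on $D_2$. It is {\bf balanced} if $P_{1,1}=P_{2,2}$.
\end{definition}

\begin{lemma}[Water-Leveling]
Let $c=2$. Every balanced partition $U^\star$ of level $t$ minimizes $\rhom$,
and such a partition exists for some $t\in(0,\infty)$.
\end{lemma}

\begin{proof}
Let $U$ be any partition, and let $\bP$ and $\bP^\star$ be the confusion
matrices of $U$ and $U^\star$. Optimality follows from
\begin{align*}
(1+t)[1-\rhom(U)]&\le P_{1,1}+tP_{2,2}\le\int_\Gamma\max\{p_1,tp_2\}\dd\br\\
&=P^\star_{1,1}+tP^\star_{2,2}=(1+t)[1-\rhom(U^\star)].
\end{align*}

For existence, let $\nu$ be the measure with density $p_1+p_2$. Then
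$P_{1,1}-P_{2,2}=\nu(D_1)-1$, so balance means $\nu(D_1)=1$. Put
$L=p_1/p_2\in[0,\infty]$, with $0/0=1$, and let $t$ be a median of $L$ under
$\nu/2$; that is, $\nu(L>t)\le1\le\nu(L\ge t)$. We may take $0<t<\infty$: if $0$
or $\infty$ is a median, then $p_1p_2=0$ almost everywhere, and $1$ is a median
too. Let $D_1$ consist of $\{L>t\}$ and those points of $\{L=t\}$ whose first
coordinate is at most $a$, and let $D_2=\Gamma\setminus D_1$. This partition has
level $t$. As $a$ runs over $[-\infty,\infty]$, the measure $\nu(D_1)$ varies
continuously from $\nu(L>t)$ to $\nu(L\ge t)$, so it takes the value $1$. \qed
\end{proof}

\begin{remark}
In Ref.~\cite{PK}, the level $t^\star$ is the point at which
$P_{1,1}-P_{2,2}$, viewed as a function of $t$, vanishes or jumps across zero.
Such a point is a median of $L$, and the accompanying constraint on the boundary
set $\{p_1=t^\star p_2\}$ expresses balance.
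\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Sharpness of Lemma \ref{lem:var}}

Every matrix satisfying (A1) is a confusion matrix: take $D_j=[j-1,j)$ and let
$p_k$ equal $P_{j,k}$ on $D_j$. Examples can therefore be specified by their
matrices alone.

\begin{example}[Classes Confused in Pairs]
For $0\le\rho<1/2$, let
\begin{align}
\bW=\begin{bmatrix}1-\rho&\rho\\ \rho&1-\rho\end{bmatrix},\qquad
\bW^{-1}=\frac1{1-2\rho}
\begin{bmatrix}1-\rho&-\rho\\ -\rho&1-\rho\end{bmatrix}.
\end{align}
Each column of $\bW^{-1}$ has 1-norm $1/(1-2\rho)$, and the product of its two
entries is non-positive, so equality holds throughout \eqref{eq:column}. Let
$\bP$ be block diagonal with blocks $\bW$ and the identity of size $c-2$. Then
$\rhom=\rho$, and \eqref{eq:sharp} is an equality whenever $q_1+q_2=1$. If $c$
is even and all blocks equal $\bW$, it is an equality for every $\bq$.
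\end{example}

The first term of \eqref{eq:sharp} thus cannot be reduced for any $c$, $s$, or
$\rhom$. The matrix $\bW$ is Warner's design, whose variance is classical
\cite{Warner,Vinterbo}. Lemma~\ref{lem:var} says that no test with the same
$\rhom$ has a larger excess variance, however many classes it involves.

\subsection{Origin of the Dimensional Factor}

The growth of \eqref{eq:PK} with $c$ cannot be avoided by estimating the
spectral norm of $\bP^{-1}$ more carefully.

\begin{example}[All Errors Fall in One Class]
Let $\mathbf 1$ be the vector of ones and $0<\rho<1/2$. The matrix
$\bP=(1-\rho)\bI+\rho\,\be_1\mathbf 1^\T$ has $\rhom=\rho$ and inverse
$(\bI-\rho\,\be_1\mathbf 1^\T)/(1-\rho)$. The first row of this inverse shows
that
\begin{align}
\|\bP^{-1}\|_2^2\ge1+(c-1)\frac{\rho^2}{(1-\rho)^2}.
\end{align}
\end{example}

The spectral norm accounts for all unit vectors, whereas a single sample can
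only produce one of $\be_1,\dots,\be_c$. Restricting attention to these vectors
is what both shortens the proof and removes the dependence on $c$.

\subsection{Limitations and Open Directions}

Equation~\eqref{eq:variance} accounts only for sampling of the test population.
When $\bP$ is estimated from training data there is a further error, which we
have not analyzed. Moreover, sharpness refers to the estimator
\eqref{eq:estimator} and to the worst matrix with a given radius. For a
particular assay, the identity in Eq.~\eqref{eq:variance} gives the variance
exactly, and it may be a useful starting point for optimizing multi-class
partitions directly.

\end{document}
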